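# Repeated Games against Budgeted Adversaries with General Loss Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that a random playout is minimax optimal against a budgeted adversary when the loss matrix is diagonal or inverse-nonnegative, and they asked about arbitrary matrices. We extend their theorem to every matrix $M$ whose one-shot game has positive value. A mixture of playouts approximates the minimax loss, and plays the game, within an explicit factor $\kappa(M)$ that equals 1 on their class. For every $M$, a better estimate of the minimax loss needs exponentially many evaluations of the cost function. We also determine how well an efficient player can do: over $n\times n$ matrices, the best ratio to the minimax loss is $(1+o(1))\,n\ln n$.

## 1 Introduction

How much of the future must a player examine in order to play a repeated game well? Suppose the game lasts until the adversary's sequence of actions exceeds a budget. The game tree is exponentially large, yet Abernethy and Warmuth [1] found that for a diagonal loss matrix one statistic suffices: the expected length of a random continuation. Their result builds on the Hedge analysis of [2]. They sketched an extension to inverse-nonnegative matrices and left open whether other matrices admit an efficient algorithm.

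The restriction is severe. A nonnegative matrix with a nonnegative inverse is a permuted diagonal matrix, so even $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ is excluded. Later work has used playouts to obtain regret bounds [15], and has analyzed games with a fixed supply of each action [16, 14]. For general monotone budgets, we know of no result going beyond [1].

In this paper we give matching upper and lower bounds for general loss matrices. As in the algorithm of [1], the budget is accessed by evaluating the cost function. Our lower bounds count these evaluations and use no complexity assumption.

**Playouts for general matrices.** We associate with $M$ a one-shot game of value $1/\kappa(M)$, whose solution prescribes a mixture of playouts. The resulting potential $\Phi$ satisfies $V\le\Phi(\emptyset)\le\kappa(M)V$, where $V$ is the minimax loss, and gives a strategy that loses at most $\Phi(\emptyset)$ (Theorem 4.1). The theorem of [1] falls within the case $\kappa=1$, which we characterize.

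**Optimality for each matrix.** For every fixed $M$, no algorithm with subexponentially many evaluations estimates $V$ within a smaller factor (Theorem 5.1).

**The price of efficient play.** A polynomial-time strategy loses at most $n(\ln n+2\ln\ln n+O(1))V$ on every matrix with $n$ columns, and it never consults the budget (Theorem 6.1). On an explicit $n\times n$ matrix, every player with subexponentially many evaluations can be made to lose $n(\ln n-\ln\ln n-O(1))V$ (Theorem 7.1). In this model, the question of [1] therefore has a negative answer.

## 2 Preliminaries

**Notation:** We write $[n]^*$ for the finite sequences over $[n]$, $\emptyset$ for the empty sequence, and $\rho_t$ for the prefix of $\rho$ of length $t$. The simplex is $\Delta_n$, the norm $\|\cdot\|$ is $\ell_1$, and vector inequalities are coordinatewise. The set of subsequences of $\rho$ is $\mathrm{Sub}(\rho)$.

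A nonempty set of sequences is *closed* if it contains all subsequences of its members. A concatenation $E_1\cdots E_N$ of closed sets is closed. The *greedy parse* of $\sigma$ removes the longest prefix lying in $E_1$, then the longest prefix of the remainder lying in $E_2$, and so on. It exhausts $\sigma$ exactly when $\sigma\in E_1\cdots E_N$, because by induction its cuts are never behind those of any valid factorization.

### 2.1 The Setting

An instance consists of a matrix $M\in\mathbb R^{m\times n}$, a monotone cost function and a threshold $k$. Monotonicity makes $A=\{\rho:\mathrm{cost}(\rho)\le k\}$ closed. Conversely, every closed $A$ arises from $\mathrm{cost}(\rho)=\mathbf 1[\rho\notin A]$ and $k=0$. We therefore call any closed set $A\ne[n]^*$ a *budget*. A *query* is one evaluation of the cost function, and our lower bounds use these indicator costs.

In round $t$ the player picks $w_t\in\Delta_m$, the adversary picks a letter $i_t\in[n]$, and the player loses $(M^\top w_t)_{i_t}$. A *play* ends with the first round in which the sequence leaves $A$. The minimax loss $V=V(A)$ is the infimum over strategies of the supremum over plays of the total loss. A budget has *horizon* $T$ if no play is longer than $T$.

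Throughout we assume
$$v:=\min_{w\in\Delta_m}\max_i\,(M^\top w)_i>0 .$$
This holds for all inverse-nonnegative matrices and all nonnegative matrices without a zero row. If $v\le0$, the player avoids all positive loss by repeating one mixed action. We do not treat that case.

We use two polyhedra, dual in the manner of Fulkerson's blocking pairs [11]:
$$P=\{x\ge0:\ M^\top w\le x\text{ for some }w\in\Delta_m\},\qquad B=\{y\ge0:\ My\ge\mathbf 1\}.$$
Points of $P$ are loss bounds that the player can enforce in one round. If $y\in B$, a letter drawn from $y/\|y\|$ costs any player at least $1/\|y\|$ in expectation. In particular $\|y\|\ge1/v$. Let $Y$ be the finite, nonempty vertex set of $B$.

**Lemma 2.1.** *A vector $x\ge0$ lies in $P$ if and only if $y\cdot x\ge1$ for all $y\in Y$.*

*Proof.* If $M^\top w\le x$, then $y\cdot x\ge w^\top My\ge1$. If $x\notin P$, the minimax theorem gives $q\in\Delta_n$ with $\min_a(Mq)_a>q\cdot x\ge0$. Then $y=q/\min_a(Mq)_a$ lies in $B$ and has $y\cdot x<1$. The minimum of $y\cdot x$ over $B$ is attained at a vertex. $\square$

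**Lemma 2.2.** *A strategy that loses at most $\Lambda$ on every play loses at most $\Lambda$ on every prefix of a play. Hence $A'\subseteq A$ implies $V(A')\le V(A)$.*

*Proof.* Since $v>0$, some fully supported $q\in\Delta_n$ has $Mq\ge0$. Continue the prefix with independent draws from $q$. Fix $\sigma\notin A$. The game is over by the time the continuation contains $\sigma$ as a subsequence, which takes finite expected time. The expected additional loss is therefore nonnegative, which proves the first claim. For the second, every play of $A'$ is a prefix of a play of $A$. $\square$

## 3 The Algorithm

Each $z\in B$ defines a playout potential of the kind used in [1]:
$$\Phi_z(\rho)=\frac1{\|z\|}\sum_{t\ge0}\Pr[\rho\, i_1\cdots i_t\in A],\qquad i_1,i_2,\ldots\ \text{i.i.d. from } z/\|z\|.$$
It vanishes outside $A$. To decide which playouts to use, define, for $y,z\ge0$ with $z\ne0$,
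$$(y:z)=\max\{t: tz\le y\}=\min_{i:\,z_i>0}y_i/z_i .$$
This is the amount of $z$ that can be obtained from $y$ by deleting letters. Define $\kappa=\kappa(M)$ by
$$\frac1\kappa=\min_{\lambda\in\Delta_Y}\ \max_{z\in B}\ \mathbb E_{y\sim\lambda}(y:z).$$

This one-shot game has optimal strategies for both sides. To see this, let
$$D=\{u\in\mathbb R_+^Y:\ \text{some } z\in B \text{ has } u_yz\le y \text{ for all } y\in Y\}.$$
The set $D$ is bounded because $\|z\|\ge1/v$. It is topologically closed because $0\in D$ and the witnesses $z$ stay bounded along any sequence with a nonzero limit. Apply the minimax theorem to $\lambda\cdot u$ on $\Delta_Y\times\operatorname{conv}D$. We obtain a finitely supported distribution $\mu$ on $B$ and a distribution $\lambda$ on $Y$ with
$$\mathbb E_{z\sim\mu}(y:z)\ge1/\kappa\quad\text{for all }y\in Y,\tag{1}$$
$$\mathbb E_{y\sim\lambda}(y:z)\le1/\kappa\quad\text{for all }z\in B.\tag{2}$$
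Taking $z$ uniform on $Y$ shows that $\kappa\le|Y|$. Inequality (1) gives the algorithm, and (2) will give the lower bound. Set
$$\Phi(\rho)=\kappa\,\mathbb E_{z\sim\mu}\Phi_z(\rho).$$

---
**Algorithm 1** Mixed playouts

Input: state $\rho\in A$.
Compute $\Phi(\rho1),\ldots,\Phi(\rho n)$.
Play a $w\in\Delta_m$ minimizing $\max_i\,[(M^\top w)_i+\Phi(\rho i)]$.

---

The last step is a linear program. The distribution $\mu$ depends only on $M$, although it may be expensive to find when $M$ is large.

## 4 Approximate Minimax Optimality

We first check that the player can always pay for a round out of the potential.

**Lemma 4.1.** *If $\Phi(\emptyset)<\infty$ and $\rho\in A$, then the vector with coordinates $d_i=\Phi(\rho)-\Phi(\rho i)$ lies in $P$.*

*Proof.* For $z$ in the support of $\mu$, put $d^z_i=\Phi_z(\rho)-\Phi_z(\rho i)$. As in [1], closedness of $A$ shows that all these potentials are finite and that $d^z\ge0$. Conditioning on the first letter gives
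$$\|z\|\Phi_z(\rho)=1+\sum_iz_i\Phi_z(\rho i),$$
that is, $z\cdot d^z=1$. For $y\in Y$ we have $y\ge(y:z)z$, so by (1),
$$y\cdot d=\kappa\,\mathbb E_z[y\cdot d^z]\ge\kappa\,\mathbb E_z[(y:z)\,z\cdot d^z]\ge1 .$$
Now apply Lemma 2.1. $\square$

**Theorem 4.1.** *For every $M$ with $v>0$ and every budget,*
$$V\le\Phi(\emptyset)\le\kappa(M)\,V .$$
*When these quantities are finite, Algorithm 1 loses at most $\Phi(\emptyset)$ on every play. Moreover $\kappa(M)\ge1$, with equality if and only if $B$ has a coordinatewise least element. In that case a single playout distribution is exactly minimax optimal.*

*Proof.* Suppose $\Phi(\emptyset)<\infty$. By Lemma 4.1, the loss in round $t$ is at most $\Phi(\rho_{t-1})-\Phi(\rho_t)$. Summing bounds the algorithm's loss, and hence $V$, by $\Phi(\emptyset)$.

Next fix $z\in B$, and let the adversary draw from $z/\|z\|$ for at most $N$ rounds. Any strategy has expected loss at least $\|z\|^{-1}\sum_{t<N}\Pr[i_1\cdots i_t\in A]$. By Lemma 2.2 this is at most $V$. Letting $N\to\infty$ gives $\Phi_z(\emptyset)\le V$, so $\Phi(\emptyset)\le\kappa V$.

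Finally, let $y^0\in Y$ minimize the norm over $B$. Every $z\in B$ has $(y^0:z)\le\|y^0\|/\|z\|\le1$, and $(y^0:z)=1$ only if $z=y^0$. Thus $\kappa\ge1$. If $\kappa=1$, then (1) forces $\mu$ to be the point mass at $y^0$ and gives $y\ge y^0$ for all vertices $y$. Every point of $B$ dominates a convex combination of vertices, so $y^0$ is least. Conversely, a least element $z$ has $(y:z)\ge1$ for all $y\in Y$, so $\kappa=1$. $\square$

### 4.1 Estimation and Examples

For a budget of horizon $T$, each $\Phi(\rho)$ is the mean of a variable in $[0,\kappa vT]$ obtained from one playout. Estimating each required value within $\varepsilon v/(2T)$ adds at most $\varepsilon v\le\varepsilon V$ to the total loss. By Hoeffding's inequality, $O(\kappa^2T^4\varepsilon^{-2}\log(2nT/\beta))$ playouts per value suffice, with overall failure probability $\beta$. For fixed $M$, polynomially many queries thus attain any factor above $\kappa(M)$.

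If $M$ is inverse-nonnegative, then $M^{-1}\mathbf 1$ is the least element of $B$. For $M=\mathrm{diag}(c_1,\dots,c_n)$ this is $(1/c_i)_i$, and we recover the potential and strategy of [1].

Exact optimality also holds whenever each row has just one positive entry, even if $M$ is singular or rectangular. Then $B$ is closed under coordinatewise minima, so $y^0$ is least. This is a classical observation about least elements; see [7].

For $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ the vertices are $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. The distributions $\mu=(3,3,1)/7$ and $\lambda=(2,2,3)/7$ on these points certify that $\kappa=7/3$.

For three identity matrices side by side, a vertex selects one of the three columns of each row. Every $z\in B$ has $(y:z)>0$ for at most one vertex $y$, and then $(y:z)\le1$. Hence $\kappa=3^{n/3}$.

## 5 Optimality of the Factor $\kappa$

**Theorem 5.1.** *Fix $M$ with $v>0$ and $1\le\kappa'<\kappa(M)$. There is $c>0$ such that the following holds for all large $T$. Any randomized algorithm that, on every budget of horizon $T$, outputs a number in $[V,\kappa'V]$ with probability at least $2/3$ must make at least $e^{cT}$ queries in the worst case.*

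We hide a random budget of large value behind a fixed budget of small value, a scheme familiar from value-oracle lower bounds such as [9]. The hidden budget switches between vertices drawn from $\lambda$, at a random time scale. At most scales the letter frequencies of a query are locally almost constant, so the query behaves like a playout. This last idea, with its martingale proof, is the local repetition lemma of Feige, Koren and Tennenholtz [8].

Let $X$ be the vertex set of $P$. For $s\ge0$ let
$$g(s)=\min_{x\in P}s\cdot x=\min_{x\in X}s\cdot x.$$
Choose an integer $C\ge1$ bounding $\|y\|$ for all $y\in Y$ and all coordinates of all $x\in X$. Then $g$ is monotone, positively homogeneous and $C$-Lipschitz. By linear programming duality,
$$g(s)=\max\{\gamma:\ Ms'\ge\gamma\mathbf 1\text{ for some }0\le s'\le s\}.$$
So if $g(s)>0$, then $s/g(s)$ dominates a point of $B$. Thus (2) gives
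$$g(s)\,\mathbb E_{y\sim\lambda}(y:s)\le1/\kappa\qquad\text{for all } s\ge0,\ s\ne0.\tag{3}$$

Let $\mathrm{Box}(b)$ be the closed set of sequences whose vector of letter counts is at most $b$. Given positive integers $J$ and $r$, put $L=r^{2J}$. A *layer* is the random closed set
$$\mathrm{Box}(\ell y^1)\cdots\mathrm{Box}(\ell y^{L/\ell}),\qquad\ell=r^{2j-1},$$
where $j$ is uniform in $[J]$ and the $y^p$ are independent draws from $\lambda$. Its members have length at most $CL$.

**Lemma 5.1.** *For every $\varepsilon>0$ there is $J$ such that, for all large $r$ and every fixed sequence $\sigma$, the count vectors $s^p$ of the pieces in the greedy parse of $\sigma$ by a layer satisfy*
$$\mathbb E\sum_pg(s^p)\le(1/\kappa+\varepsilon)L.$$

*Proof.* For the sole purpose of defining frequencies, pad or truncate $\sigma$ to length $CL$. For $0\le j\le J$, divide the positions into consecutive *$j$-cells* of length $Cr^{2j}$. Let $f_j(t)\in\Delta_n$ be the letter frequencies in the $j$-cell containing position $t$.

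For uniform $t$, the sequence $f_J(t),\ldots,f_0(t)$ is a martingale in the simplex. Hence $\sum_{j=1}^J\mathbb E_t\|f_{j-1}(t)-f_j(t)\|_2^2\le1$, and Cauchy–Schwarz gives
$$\mathbb E_j\sum_t\|f_{j-1}(t)-f_j(t)\|\le CL\sqrt{n/J}.\tag{4}$$

Fix the layer's scale $j$. Let piece $p$ have length $l_p\le C\ell$, and let $t_p\le CL$ be the first position not covered by earlier pieces. Define the error
$$e_p=\|s^p-l_pf_j(t_p)\|.$$
At most $L/r^{2j}$ pieces cross a boundary between $j$-cells. Each has error at most $2C\ell$, for a total of at most $2CL/r$. Every other piece consists of whole $(j-1)$-cells and at most $2Cr^{2j-2}$ further positions. The further positions contribute at most $2$ each, and so at most $4CL/r$ over all $L/\ell$ pieces. The whole cells contribute at most the sum in (4). Therefore
$$\mathbb E\sum_pe_p\le CL\big(\sqrt{n/J}+6/r\big).\tag{5}$$

Fix $0<\theta\le1/n$. Obtain $q^p\ne0$ from $f_j(t_p)$ by zeroing the coordinates smaller than $\theta$. At a coordinate $i$ attaining $(y^p:q^p)$, we have $l_pq^p_i\le s^p_i+e_p\le\ell y^p_i+e_p$. Hence $l_p\le\ell\,(y^p:q^p)+e_p/\theta$. Since $g(q^p)\le C$,
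$$g(s^p)\le l_p\,g(q^p)+C(e_p+n\theta l_p)\le\ell\,(y^p:q^p)\,g(q^p)+Cn\theta l_p+2Ce_p/\theta .$$
The vector $q^p$ is determined by $j,y^1,\ldots,y^{p-1}$. By (3), the first term on the right has expectation at most $\ell/\kappa$. Summing and using (5),
$$\frac1L\,\mathbb E\sum_pg(s^p)\le\frac1\kappa+C^2n\theta+\frac{2C^2}\theta\Big(\sqrt{n/J}+\frac6r\Big).$$
Choose $\theta$, then $J$, then $r$. $\square$

*Proof of Theorem 5.1.* Choose $\varepsilon>0$ with $\kappa'(1/\kappa+4\varepsilon)<1-\varepsilon$. Take $J$ from the lemma and $r$ large, independently of $T$. Put
$$S=\lfloor(T-1)/(CL)\rfloor,\qquad W=CLS,\qquad N=LS/r.$$
Let $H$ be a concatenation of $S$ independent layers. Let $A_0$ consist of the sequences of length at most $W$ that can be cut into $N$ possibly empty intervals whose count vectors satisfy $\sum_pg(s^p)\le(1/\kappa+2\varepsilon)LS$. Since $g$ is monotone, $A_0$ is closed. Both $A_0$ and $A_1=A_0\cup H$ are budgets of horizon $T$.

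*The value of $A_0$ is small.* We track a switching expert, as in [13]. Take as experts all sequences in $X^W$ with fewer than $N$ changes. There are at most $(eCr|X|)^N$ of them. An expert proposing $x$ loses $x_i$ on letter $i$. On any sequence in $A_0$, some expert loses at most $(1/\kappa+2\varepsilon)LS$.

With $K$ experts and losses in $[0,C]$, exponential weights tuned for $W$ rounds has regret at most $C\sqrt{(W/2)\ln K}$ at every time up to $W$ [6, Theorem 2.2]. Here this is at most
$$CLS\sqrt{C\ln(eCr|X|)/(2r)}\le\varepsilon LS$$
for large $r$. The weighted average of the proposals lies in $P$, so the player can enforce it. The final round costs at most $C$. Thus $V(A_0)\le(1/\kappa+4\varepsilon)LS$ for large $T$.

*The value of $A_1$ is large, for every $H$.* The adversary goes through the boxes in order. In $\mathrm{Box}(\ell y)$ it draws from $y/\|y\|$ as long as every letter $i$ with $y_i>0$ has count at most $\ell y_i-1$. This keeps it inside the box. Since $\ell\ge r$ and $Y$ is finite, the law of large numbers shows that the expected duration is at least $(1-\varepsilon)\ell\|y\|$ when $r$ is large. Each round has conditional expected loss at least $1/\|y\|$. Lemma 2.2 gives $V(A_1)\ge(1-\varepsilon)LS$.

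*The two are hard to distinguish.* Parse a fixed $\sigma$ greedily by $H$, which has at most $N$ boxes. Each layer contributes a number in $[0,C^2L]$ to $\sum_pg(s^p)$. By Lemma 5.1, its mean given the earlier layers is at most $(1/\kappa+\varepsilon)L$. If $\sigma\in H\setminus A_0$, the total exceeds $(1/\kappa+2\varepsilon)LS$. The Azuma–Hoeffding inequality gives
$$\Pr[\sigma\in A_1\setminus A_0]\le\exp(-2\varepsilon^2S/C^4).$$
The queries of an algorithm run on $A_0$ are independent of $H$. With $Q$ queries, its runs on $A_0$ and $A_1$ therefore differ with probability at most $Q\exp(-2\varepsilon^2S/C^4)$. Since $\kappa'V(A_0)<V(A_1)$, they must differ with probability at least $1/3$. As $S=\Theta(T)$, the theorem follows. $\square$

## 6 Playing without Knowing the Budget

The factor $\kappa(M)$ can be exponential in $n$. We now show that the player can always come within about $n\ln n$ of the minimax loss, even when that loss cannot be estimated so well.

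We reduce to online covering, with one variable for each interval between occurrences of a letter. Such variables come from the paging algorithm of Bansal, Buchbinder and Naor [3]. The update is a small-step form of the covering algorithms of Buchbinder and Naor [5] and Gupta and Nagarajan [12]; the latter already achieves a logarithmic ratio for sparse constraints. What is new is the comparison with the minimax loss in Lemma 6.1. We analyze the update directly to obtain the leading constant.

---
**Algorithm 2** Budget-free play, with parameter $0<\eta\le1/4$

Start with $x=0$. In each round:

1. While some $y\in Y$ has $y\cdot x<1$, take a *step*: let $\delta=\eta/\max_iy_i$ and set $x_i\leftarrow(1+\delta y_i)x_i+\delta\eta/n$ for all $i$.
2. Play a $w\in\Delta_m$ with $M^\top w\le x$, which exists by Lemma 2.1.
3. On seeing letter $i$, set $x_i\leftarrow0$.

---

Both $y$ and $w$ are found by linear programming. In a step, a coordinate with the largest $y_i$ starts below $1/y_i\le nv$, grows by a factor of at least $1+\eta$, and ends at or above $\eta^2/(nC)$, with $C$ as in Section 5. A round therefore has $O(n\eta^{-1}\log(n^2vC/\eta^2))$ steps. For rational inputs, the running time is polynomial in the input size, $1/\eta$ and the number of rounds.

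Fix a play $\rho=i_1\cdots i_T$. For each letter $i$, cut the rounds into *gaps* by cutting just after each occurrence of $i$. Let $G(i,t)$ be the gap of letter $i$ containing round $t$. Gaps of different letters are regarded as distinct.

**Lemma 6.1.** *There are numbers $x^*_G\ge0$ with $\sum_Gx^*_G\le nV$ such that $(x^*_{G(i,t)})_{i\in[n]}\in P$ for every round $t$.*

*Proof.* Let $A'$ consist of the members of $A$ of length less than $T$. Define $U=0$ outside $A'$ and
$$U(\sigma)=\min_w\max_i\,[(M^\top w)_i+U(\sigma i)]\qquad(\sigma\in A').$$
Then $U\ge0$, and $U(\emptyset)=V(A')\le V$ by Lemma 2.2. Backward induction on the length of $\sigma'$ shows that $U(\sigma)\ge U(\sigma')$ whenever $\sigma\in\mathrm{Sub}(\sigma')$. In particular, the vector $(U(\rho_{t-1})-U(\rho_{t-1}i))_i$ is nonnegative, and the recursion places it in $P$.

For a gap $G=\{t_0,\ldots,t_1\}$, set $x^*_G=U(\rho_{t_0-1})-U(\rho_{t_1})$. For each letter these numbers sum to $U(\emptyset)$. Suppose $G=G(i,t)$. Either $i_{t_1}=i$, so that $\rho_{t-1}i\in\mathrm{Sub}(\rho_{t_1})$, or $t_1=T$ and $U(\rho_{t_1})=0$. In both cases
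$$x^*_G\ge U(\rho_{t-1})-U(\rho_{t-1}i).$$
Increasing coordinates preserves membership in $P$. $\square$

**Theorem 6.1.** *For every $M$ with $n$ columns and $v>0$, and every budget, Algorithm 2 loses at most*
$$\frac{(1+\eta)^2}{1-\eta(1+\eta)^2}\;n\ln\frac n{\eta^2}\cdot V .$$
*With $\eta=1/(4+\lceil\ln n\rceil)$, this is $n(\ln n+2\ln\ln n+O(1))\,V$.*

*Proof.* For a gap $G$ of letter $i$, let $\bar x_G$ be the value of $x_i$ used in the last round of $G$. Put $\Lambda=\sum_G\bar x_G$, and let $\tau$ be the sum of $\delta$ over all steps. The player loses at most $\Lambda$. A step increases $\sum_ix_i$ by $\delta(y\cdot x+\eta)$, so $\Lambda\le(1+\eta)\tau$.

By Lemmas 2.1 and 6.1, a step in round $t$ has $\sum_i\min\{1,y_ix^*_{G(i,t)}\}\ge1$. Hence $\tau\le\sum_G\tau_G$, where, for a gap of letter $i$,
$$\tau_G=\sum_{\text{steps during }G}\delta\min\{1,y_ix^*_G\}.$$
We claim that
$$\tau_G\le(1+\eta)\big(x^*_G\ln(n/\eta^2)+\eta\bar x_G\big).\tag{6}$$

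We may assume $x^*_G>0$. Call a step *early* if it starts with $x_i<\eta x^*_G/n$. Every step adds at least $\delta\eta/n$ to $x_i$, so the early steps other than the last have total $\delta$ less than $x^*_G$. The last contributes at most $\delta y_ix^*_G\le\eta x^*_G$. Early steps thus contribute at most $(1+\eta)x^*_G$. This proves (6) if there are no other steps.

Each later step increases $\ln x_i$ by at least $\ln(1+\delta y_i)\ge\delta y_i/(1+\eta)$. Together these steps contribute at most
$$(1+\eta)x^*_G\ln\frac{n\bar x_G}{\eta x^*_G}\le(1+\eta)\Big(x^*_G\ln\frac n{\eta^2}+\eta\bar x_G-x^*_G\Big),$$
where we used $\ln u\le u-1$ at $u=\eta\bar x_G/x^*_G$. Adding the two contributions proves (6).

Summing (6) gives $\Lambda\le(1+\eta)^2\big(nV\ln(n/\eta^2)+\eta\Lambda\big)$. Rearranging completes the proof. $\square$

## 7 The Limits of Efficient Play

Algorithm 2 ignores the budget. In the worst case over matrices, consulting it does not improve even the leading constant.

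**Theorem 7.1.** *For every large $n$ there are an $n\times n$ matrix with entries in $\{0,n^{-2},1\}$ and $v>0$, and a constant $c>0$, with the following property. For all large $T$ and every randomized player making at most $e^{cT}$ queries, there are a budget of horizon $T$ and a fixed play on which the player's expected loss is at least*
$$n(\ln n-\ln\ln n-O(1))\,V.$$
*The implied constant is absolute.*

We first defeat a player who makes no queries, by repeating the harmonic elimination argument known from paging and task systems [4, 10]. We then build a budget for which queries reveal nothing useful in time.

**The matrix.** Put
$$a=\lceil\ln n\rceil,\quad h=\lceil\log_2(2n^6)\rceil,\quad b=\Big\lfloor\frac{n-a-2h}{a+1}\Big\rfloor,\quad\gamma=n^{-2}.$$
There are *ordinary rows* $(p,j)\in[a]\times[b]$ and *escape rows* $e\in[h]$. The columns are as follows, with all unspecified entries zero.

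- The *hit* $(p,j)$ has loss $1$ on row $(p,j)$.
- The *group key* $p$ has loss $\gamma$ on all rows $(p,\cdot)$.
- The *index key* $j$ has loss $\gamma$ on all rows $(\cdot,j)$.
- The *guards* $(e,0)$ and $(e,1)$ each have loss $\gamma$ on escape row $e$.

There are at most $n$ rows and $n$ columns. Pad with zero columns and duplicate rows, counting weight on a duplicate as weight on its original. No row is zero, so $v>0$.

**A sweep.** Fix a *password* $\pi\in\{0,1\}^h$ and a deterministic player. A sweep handles the groups $p=1,\ldots,a$ in turn. For each group, all $b$ indices start out *active*, and there are $b$ *epochs*. An epoch starts with the rows $(p,j)$, $j$ active, as *candidates*. While $u\ge2$ candidates remain, the adversary removes one by repeating the following rule.

If the candidates carry weight at least $1-1/n$, it plays the hit on the heaviest and removes it. Otherwise some noncandidate row has weight at least $n^{-2}$, and the adversary *punishes* that row:

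- an escape row $e$, with the guard $(e,\pi_e)$;
- a row $(p',j)$ with $p'\ne p$, with the group key $p'$;
- a row $(p,j)$ with $j$ inactive, with the index key $j$;
- a removed candidate, with its hit.

After $n^4$ punishments without a removal, it removes the first candidate. The last remaining candidate is the epoch's *safe row*, and its index becomes inactive as the epoch ends.

**Lemma 7.1.** *A sweep lasts at most $n^6$ rounds and costs the player at least $\Lambda_n=n(\ln n-\ln\ln n-O(1))$. No letter of an epoch has positive loss on its safe row, and the hit on that row does not occur later in the sweep.*

*Proof.* There are at most $ab^2\le n^2$ removals, each taking at most $n^4$ rounds. A punishment costs at least $n^{-4}$, so a removal from $u$ candidates costs at least $(1-1/n)/u$, however it occurs. The total is at least
$$(1-1/n)\,a\sum_{r=1}^b\sum_{u=2}^r\frac1u\ \ge\ (1-1/n)\,ab(\ln b-2)=:\Lambda_n.$$
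Here $ab=n(1-O(1/\ln n))$ and $\ln b=\ln n-\ln\ln n-O(1)$.

Within an epoch, a row receives positive loss only if it is not a candidate or is being removed. Hits are played only on active indices of the current group. This proves the last two claims. $\square$

*Proof of Theorem 7.1.* Put $R=n^7$ and $N=\lfloor(T-1)/n^{13}\rfloor$. The adversary plays $R$ *stages* of $N$ sweeps each, with independent uniform passwords $\pi^{s,1},\ldots,\pi^{s,N}$ in stage $s$. Write $\xi^s$ for the sequence of stage $s$, specified below, and put $\xi=\xi^1\cdots\xi^R$. Its length is less than $T$.

*The budget.* Let $K(\pi)$ consist of the sequences of length at most $n^6$ in which every guard has the form $(e,\pi_e)$. Put $F_s=K(\pi^{s,1})\cdots K(\pi^{s,N})$, so that $\mathrm{Sub}(\xi^s)\subseteq F_s$. Let $E$ consist of the sequences that omit both guards of at least one escape row. All these sets are closed. Define
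$$A_s=\{\sigma:|\sigma|<T\}\ \cap\ \bigcup_{l=1}^s\mathrm{Sub}(\xi^1\cdots\xi^{l-1})\,F_l\,E^{2N(R-l)} .$$
The true budget is $A_R$, which contains $\xi$. Note that $A_s$ depends only on $\xi^1,\ldots,\xi^{s-1}$ and the passwords of the first $s$ stages.

*The sequence.* Consider a simulation in which the player's queries during stage $s$ are answered according to $A_s$. We regard the player as defined on all answer histories, with at most $Q$ queries in total. With the passwords fixed, averaging its distributions over its coins gives a deterministic player. Let $\xi^s$ consist of $N$ sweeps against this averaged player.

This defines $\xi^s$ inductively as a function of the passwords of stages $1,\ldots,s$, independent of the coins. The expected loss in the simulation is at least $RN\Lambda_n$.

*The simulation is accurate.* We first show that for any fixed sequence $\phi$ and stage $l$,
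$$\Pr[\phi\in F_l\setminus E^{2N}]\le\exp(-N/(6n^6)).\tag{7}$$
Parse $\phi$ greedily by $F_l$. A piece outside $E$ contains a guard of every escape row. Its password must then equal the vector read off from the first guard of each row in the unparsed suffix. Given the earlier passwords, this has probability at most $2^{-h}\le1/(2n^6)$.

By a Chernoff bound, at most $N/n^6$ pieces lie outside $E$, except with the probability in (7). Split those pieces into single letters, each of which lies in $E$. This leaves at most $2N$ pieces, all in $E$, and proves (7).

Now suppose a query $\sigma$ of stage $s$ lies in $A_R\setminus A_s$. For some $l>s$,
$$\sigma\in\mathrm{Sub}(\xi^1\cdots\xi^{s-1})\,F_sF_{s+1}\cdots F_l\,E^{2N(R-l)}.$$
If the factors from $F_{s+1},\ldots,F_l$ all lay in $E^{2N}$, then $\sigma$ would lie in $A_s$. So one of the at most $T^2$ contiguous substrings of $\sigma$ lies in $F_{l'}\setminus E^{2N}$ for some $l'>s$.

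In the simulation, queries of stage $s$ are independent of later passwords. By (7), some answer disagrees with $A_R$ with probability at most $QRT^2\exp(-N/(6n^6))$. For $Q\le\exp(N/(12n^6))$ and large $T$, this is at most $1/T$.

Total losses lie in $[0,T]$. Hence, for some fixed choice of passwords, the player with true access to $A_R$ has expected loss at least $RN\Lambda_n-1$ on $\xi$. Extending $\xi$ to a play cannot reduce this loss.

*The minimax loss is small.* We have
$$A_R\subseteq\mathrm{Sub}(\xi)\ \{\sigma:|\sigma|\le Nn^6\}\ E^{2NR}.\tag{8}$$
A player who knows $\xi$ proceeds in three phases.

1. It matches each incoming letter to that letter's next occurrence in $\xi$, and plays the safe row of the epoch containing the position after the last match. The phase ends when a letter cannot be matched or $\xi$ is used up. By Lemma 7.1, a loss of $\gamma$ moves the position out of its epoch or ends the phase. A loss of $1$ moves it out of its sweep or ends the phase. The total is at most $RN(1+ab\gamma)\le RN(1+1/n)$.

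2. It plays arbitrarily for $Nn^6$ rounds, losing at most $RN/n$.

3. It cycles through the escape rows, advancing after each positive loss. The first phase covered every prefix lying in $\mathrm{Sub}(\xi)$. By (8), the remaining letters other than the last therefore form a member of $E^{2NR}$. Any $h$ successive positive losses involve guards of all escape rows, so each factor from $E$ causes fewer than $h$ of them. The total is at most $2NRh\gamma+1\le2RN/n+1$.

Thus $V(A_R)\le RN(1+4/n)+1$. The ratio of the querying player's loss to $V(A_R)$ is at least
$$\frac{RN\Lambda_n-1}{RN(1+4/n)+1}=n(\ln n-\ln\ln n-O(1)).$$
Since $N=\Theta(T)$ for fixed $n$, the permitted $Q$ is exponential in $T$. $\square$

## 8 Open problem

For estimating the minimax loss, we have found the best efficient factor for each matrix separately. For playing, our bounds match only in the worst case over matrices. The two tasks can differ: for the all-ones matrix $\kappa=n$, although every strategy is optimal. This leaves the following question: **For a given matrix $M$, what is the best ratio to the minimax loss that a player can achieve with polynomially many queries?**
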